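# Information Freshness over Lossy Parallel Paths without Feedback: The Second-Order Tail Law for Multi-Packet Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Live video must stay fresh even when the sender cannot wait for acknowledgments. Existing analyses of multipath delivery compare a few given schemes. This paper determines, to second order, the best tail of the Age of Information (AoI) over all feedback-free schedulers and causal codes. The paths are independent first come first serve queues with i.i.d. light-tailed service times and independent erasures of probability in $(0,1)$. A frame fills $K\ge2$ fixed-size packets and must be recovered exactly, and packet timing carries no content. Let $x$ be the age threshold, let $L=\log_2(x/K)$, and let packets have at least $(\log_2x)^3$ bits. As $L\to\infty$, the smallest long-run probability that the age exceeds $x$ is
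$$e^{-Cx}\,2^{(1/9+o(1))KL^3},$$
where $C$ is explicit. It is attained by a code whose packets each mix frames from many time scales. If every packet carries a single frame, the term $KL^3/9$ grows to $\Theta(\sqrt{KxL})$, while feedback lowers it to $\Theta(KL)$. For arbitrary losses, under the same conditions with $n$ in place of $x$, we show that $(1/4+o(1))K\log_2^2(n/K)$ received packets out of $n$ consecutive ones are necessary and sufficient to guarantee a fresh frame.

## I. Introduction

Wireless Virtual Reality (VR) and remote operation rely on a steady supply of recent frames. Each frame is large, the radio links are volatile, and one long freeze can interrupt a task. Using several links at once offers protection, but the sender often has to use them blindly, because acknowledgments are absent or arrive too late.

The relevant metric is the Age of Information (AoI) [2], the time since the frame on display was generated. Users notice its rare large peaks, so its tail is of particular interest. Chiariotti, Soret and Popovski [1] analyzed the Peak AoI (PAoI) of four feedback-free ways of using two lossy paths: alternating, replicating, splitting and coding the frames. Their comparison raises a basic question: how small can the tail be made by *any* feedback-free scheme?

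Those four schemes share one feature with the usual block codes for status updates: every packet describes a single frame. This forces a compromise. If the sender moves on to new frames quickly, many packets can arrive without any frame being completed. If it moves on slowly, many packets carry a frame that is already stale.

In this work, we show that the compromise can largely be avoided, and we find how much of it remains. We consider independent light-tailed queues with erasures, and frames of $K\ge2$ sufficiently long packets. We write the optimal probability that the age exceeds $x$ as $e^{-Cx}2^{\Gamma}$. Up to a constant, $e^{-Cx}$ is the probability that continuously busy paths deliver nothing for a time $x$, so $\Gamma$ measures the rest of the loss. As $L=\log_2(x/K)\to\infty$, we obtain the following values.

| Class of schemes | Optimal penalty $\Gamma$ |
|---|---|
| No feedback, one frame per packet | $\Theta(\sqrt{KxL})$ |
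| No feedback, arbitrary causal code | $(1/9+o(1))\,KL^3$ |
| Instantaneous feedback | $\Theta(KL)$ |

The middle line is the main result. Its converse covers nonlinear codes, coding across frames, and arbitrary sampling and sending times. All estimates are uniform in $K$, so for large frames at low rates the three classes have different decay exponents.

Sec. II reviews earlier work, and Sec. III gives the model and the theorems. Sec. IV constructs and analyzes the code, and Sec. V proves the converse. Sec. VI compares the classes of schemes, and Sec. VII concludes.

## II. Related work

### A. Coded multimedia communications

Dividing every packet among several Maximum Distance Separable (MDS) codewords is the idea of priority encoding transmission [3]. Our inequality (8) is a causal relative of the converse in that paper. Leong and Ho [4] share packets among the active messages of a stream in which every message has a deadline. In our problem any recent frame will do, and the loss pattern decides which one is recovered.

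Superposing codes over geometrically growing time scales is familiar from tree codes (see [5]). Our interval system is the binomial construction from dynamic data structures [6], [7]. Binomial counting also gives lower bounds for 0/1 factorizations of the prefix-sum matrix [8]. These counting bounds concern set systems and do not cover general codes.

### B. Queuing models

The fork-join analysis of [1] was extended to MDS coding with finite buffers in [9]. Fidler, Champati, Widmer and Noroozi [10] bound the age tail of parallel G/G/1 queues by martingale methods. These works evaluate given transmission schemes. The queuing tool that we use is Kingman's martingale bound [11].

### C. Age of Information

For erasure channels, Yates, Najm, Soljanin and Zhong [12] compare fixed and incremental redundancy. Najm, Telatar and Nasser [13] ask for the best average age without feedback. They solve the case of one-symbol updates and study linear block codes for longer ones. Wegener and Jorswieck [14] show that varying the blocklength can help without feedback, particularly under exponential age penalties. Banerjee and Ulukus [15] obtain a factor-two guarantee on the average age for multi-packet updates over parallel erasure channels with feedback. To our knowledge, no earlier work gives matching second-order tail bounds over all feedback-free codes for multi-packet frames.

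## III. System model

There are $N\ge1$ paths. Path $j$ is an initially empty First Come First Serve (FCFS) queue with an infinite buffer. Its service times are i.i.d. copies of $V_j>0$, and each served packet is erased with probability $\varepsilon_j\in(0,1)$. All service times and erasures are independent. By *light-tailed* we mean that some $\theta_j>0$ satisfies
$$\varepsilon_j\,\mathbb E\,e^{\theta_jV_j}=1, \tag{1}$$
and that $\mathbb E\,e^{\theta V_j}<\infty$ for some $\theta>\theta_j$. We set $C=\sum_j\theta_j$. Exponential service of rate $\mu_j$, as in [1], gives $\theta_j=\mu_j(1-\varepsilon_j)$. Unit service times give the slotted erasure channel, with $\theta_j=\ln(1/\varepsilon_j)$.

A packet has a payload of $b$ bits, and a frame is an arbitrary string of $Kb$ bits, with $K$ an integer. A *scheme* chooses when frames are generated and when packets are sent on each path, with finitely many events in any bounded interval. It also chooses each payload as a function of the frames generated up to the sending time. These choices may be random, but they do not depend on the frame contents. The receiver knows the encoding function of each packet that it receives. We consider three classes:

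- In a *feedback-free* scheme, the choices are independent of the service times and erasures.
- A *single-frame* scheme is a feedback-free scheme in which each payload depends on one frame only. Routing, interleaving and coding within a frame are unrestricted.
- In a *feedback* scheme, the choices may depend on all past service completions and erasures.

In [1] the packet size changes with the scheme, whereas here it is fixed. The split scheme of [1] is a single-frame scheme with $N=K=2$. The other three become single-frame schemes once their data are cut into packets of fixed size.

A frame is *decodable* if the received payloads determine it, whatever the frame contents. The age $\Delta(t)$ is $t$ minus the generation time of the newest decodable frame, and $\Delta(t)=t$ if there is none. The *violation probability* is
$$p(x)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(\Delta(t)>x)\,dt .$$
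We write its infimum over feedback-free schemes as $e^{-Cx}2^{\Gamma}$, and define $\Gamma^{\rm sf}$ and $\Gamma^{\rm fb}$ likewise for the other two classes. Schemes may be designed for the given $x$.

In the following, $\log$ has base 2 and $L=\log(x/K)$. The paths are fixed, and $c$ denotes positive constants that depend only on them. Note that $\log x=L+\log K=O(KL)$.

**Theorem 1.** *As $L\to\infty$, uniformly in $K\ge2$ and $b\ge\log^3x$,*
$$\Gamma=\left(\tfrac19+o(1)\right)KL^3 .$$

The next result needs no channel statistics, so it applies to any pattern of losses and reordering. Suppose that one frame is generated and one causally encoded packet is sent in each slot $0,1,2,\dots$. Let $R(n,K)$ be the least $R$ for which some code has this property: in every window of $n$ consecutive slots, any $R$ packets of the window determine a frame generated in the window.

**Theorem 2.** *As $n/K\to\infty$, uniformly in $K\ge2$ and $b\ge\log^3n$,*
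$$R(n,K)=\left(\tfrac14+o(1)\right)K\log^2(n/K).$$

**Theorem 3.** *Under the conditions of Theorem 1, $\Gamma^{\rm sf}=\Theta(\sqrt{KxL})$ and $\Gamma^{\rm fb}=\Theta(KL)$.*

The condition on $b$ is used only in the constructions. The lower bounds hold for every $b$.

## IV. Analysis: Multiscale transmission

The code assigns frames to overlapping time intervals, called blocks. Each instant should lie in few blocks, since they share a packet. Each window should also be covered by few blocks, since every block can absorb some packets without being decoded.

### A. Covering time with blocks

We first recall the binomial construction [6], [7].

**Lemma 1.** *For integers $m,q\ge0$, let $M(m,q)=\binom{m+q}{m}-1$. There is a family of intervals of $\{1,\dots,M(m,q)\}$ such that each point lies in at most $m$ of them, and each suffix is a disjoint union of at most $q$ of them.*

*Proof.* If $mq=0$, there are no points. Otherwise $M(m,q)=M(m,q-1)+1+M(m-1,q)$. Use the $(m,q-1)$ family on the first $M(m,q-1)$ points and the $(m-1,q)$ family on the last $M(m-1,q)$ points. Then add the interval formed by the last $1+M(m-1,q)$ points. Both properties follow by induction. ∎

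Let $h=\lceil\sqrt L\rceil$ and $B=\binom{2h}{h}$, and let $J$ be the least integer with $KB^{J-1}\ge x$. Since $2h-\log(2h+1)\le\log B\le2h$, we have
$$J\to\infty,\qquad hJ=\left(\tfrac12+o(1)\right)L. \tag{2}$$

For $1\le i\le J$, cut $[0,\infty)$ into half-open *level-$i$ cells* of length $KB^{i-1}$. For $i<J$, each level-$(i+1)$ cell consists of $B$ level-$i$ cells. Apply Lemma 1 with $m=q=h$ to the last $B-1$ of them, and call the resulting time intervals *level-$i$ blocks*. The level-$J$ blocks are the level-$J$ cells. Every instant lies in at most $h$ blocks of each level.

Now let $u$ be a multiple of $K$. At most $h$ consecutive level-1 blocks lead from $u$ to a multiple of $KB$. At most $h$ level-2 blocks lead from there to a multiple of $KB^2$, and so on. We finish with one level-$J$ block. This gives the *chain of $u$*: disjoint blocks in $[u,\infty)$ that cover $[u,u+x)$, with at most $h$ from each level.

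### B. The multiscale code

Frames are generated at the multiples of $K$, and each block carries the frame generated at its left endpoint. We use one of two allocations, $d_i=1$ or $d_i=\lceil\sqrt i\rceil$, and set
$$d=h\sum_{i=1}^Jd_i,\qquad\beta=\lfloor b/d\rfloor,\qquad k=\lceil Kb/\beta\rceil .$$
We view each frame as a polynomial of degree less than $k$ over $\mathbb F_{2^\beta}$. Every packet sent during a level-$i$ block, on any path, carries $d_i$ evaluations of that block's polynomial at points not yet used in the block. A packet then holds at most $d$ symbols, which fit in $b$ bits.

Packets will be sent at a bounded rate, so a block needs $x^{O(1)}$ evaluation points. The field is large enough, because $d=O(L^{5/4})$, $L\le\log x$ and $b\ge\log^3x$. These bounds also give $k=(1+o(1))Kd$. By interpolation, the frame of a level-$i$ block is decodable once at least $k/d_i$ packets of that block are received.

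This already proves the upper bound in Theorem 2. Take $x=n$ and $d_i=1$, and let $u$ be the first multiple of $K$ in the window. A set of packets of the window that determines no frame of the window has fewer than $K$ packets before $u$. It also has fewer than $k$ packets in each block of the chain of $u$. By (2), its size is less than
$$K+hJk=(1+o(1))K(hJ)^2=\left(\tfrac14+o(1)\right)KL^2 .$$

### C. Sending period and reception counts

On path $j$, we send a packet at every multiple of
$$\tau_j=\frac{\ln(1/\varepsilon_j)}{\theta_j}. \tag{3}$$
For exponential service, this period makes the stationary probability of finding the server busy equal to the erasure probability. In the notation of [1], $\sigma_j=\varepsilon_j$.

**Lemma 2.** *Let $x\ge1$ and $0\le u\le t\le u+x$. Let $A_1,A_2,\dots$ be finitely many disjoint bounded intervals in $[u,\infty)$ that cover $[u,t)$. Under (3), let $R_l$ count the packets sent during $A_l$ and received by time $t$. For any $z_l\in(0,1]$ and $r_l>0$,*
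$$\mathbb P(R_l<r_l\ \text{for all }l)\le(cx)^Ne^{-C(t-u)}\prod_lz_l^{-r_l}e^{cz_l(|A_l|+1)} .$$

*Proof.* By Markov's inequality, the probability is at most $\prod_lz_l^{-r_l}\cdot\mathbb E\prod_lz_l^{R_l}$. Condition on the service times. A packet sent on path $j$ during $A_l$ and served by time $t$ contributes a factor $\varepsilon_j+(1-\varepsilon_j)z_l\le\varepsilon_je^{z_l/\varepsilon_j}$. Hence
$$\mathbb E\prod_lz_l^{R_l}\le\prod_le^{cz_l(|A_l|+1)}\prod_j\mathbb E\,\varepsilon_j^{Q_j},$$
where $Q_j$ counts the packets sent on path $j$ at or after $u$ and served by $t$.

We now omit the index $j$. By (1) and (3), $\mathbb E\,e^{\theta(V-\tau)}=1$. The waiting time $W$ of a packet is a maximum of partial sums of i.i.d. copies of $V-\tau$. The martingale maximal inequality therefore gives $\mathbb P(W>w)\le e^{-\theta w}$ for all real $w$ [11], and so $\mathbb P(W+V>w)\le\varepsilon^{-1}e^{-\theta w}$.

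If $Q\le i$, then the $(i+1)$-th packet, which is sent before $u+(i+1)\tau$, is unfinished at $t$. Thus $\mathbb P(Q\le i)\le\varepsilon^{-i-2}e^{-\theta(t-u)}$. With $i_0=\lceil x/\tau\rceil$,
$$\mathbb E\,\varepsilon^Q\le\sum_{0\le i<i_0}\varepsilon^i\,\mathbb P(Q\le i)+\varepsilon^{i_0}\le(i_0\varepsilon^{-2}+1)e^{-\theta(t-u)} .$$
Multiplying over the paths completes the proof. ∎

### D. Violation probability

We use the allocation $d_i=\lceil\sqrt i\rceil$. Fix $t\ge x$, and let $u$ be the first multiple of $K$ at or after $t-x$. If $\Delta(t)>x$, each level-$i$ block in the chain of $u$ has delivered fewer than $k/d_i$ packets.

Such a block has length at most $KB^i$, and we give it the parameter $z_l=B^{-i}$ in Lemma 2. This yields
$$\log\big(e^{Cx}\,\mathbb P(\Delta(t)>x)\big)\le\sum_{i=1}^Jh\,\frac{k}{d_i}\,i\log B+O(KL)\le2h^2k\sum_{i=1}^J\sqrt i+O(KL).$$
Both $\sum_i\sqrt i$ and $\sum_id_i$ are $(\frac23+o(1))J^{3/2}$, so the right side is $(\frac89+o(1))K(hJ)^3$. By (2),
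$$\sup_{t\ge x}\mathbb P(\Delta(t)>x)\le e^{-Cx}\,2^{(1/9+o(1))KL^3}. \tag{4}$$
This is the upper bound in Theorem 1.

## V. Analysis: Arbitrary feedback-free transmission

A general code need not divide its packets among frames, and what one packet reveals may depend on which others arrive. We handle this with nested random reception patterns, along which the information in each packet telescopes. We first work without queues, and return to them in Sec. V-E.

### A. Blind sets

We measure information in units of $b$ bits. Let $X_0,\dots,X_n$ be finite-valued random variables. For $1\le t\le n$, let $Y_t$ be a function of $X_0,\dots,X_t$ with $H(Y_t)\le1$. For a set $S$ of packet indices, write $Y_S=(Y_t)_{t\in S}$, $S^{>t}=S\cap(t,n]$, and
$$I_g(S)=I(X_g;Y_S\mid X_{<g}).$$
This quantity is nondecreasing in $S$ and depends only on $S\cap[g,n]$. We call $S\subseteq[s,n]$ *$s$-blind* if $I_g(S)<K$ for every $g\in[s,n]$. In Secs. V-A to V-D, $L$ stands for $\log(n/K)$.

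**Proposition 1.** *Fix $z\in(0,1]$. As $L\to\infty$, uniformly in $K\ge2$ and in the random variables:*

*(a) for some $s\in[1,n]$, there is an $s$-blind set of size at least $(\frac14-o(1))KL^2$;*

*(b) for some $s\in[1,n]$, $\ \log\sum_{S\ s\text{-blind}}z^{|S|}\ge(\frac19-o(1))KL^3$.*

By dropping at most the last half of the indices, we may assume that $n+1$ is a power of two. Let $\delta=1/\log L$, and let $\Lambda$ be the power of two in $[KL^{3/2},2KL^{3/2})$. Let $2^{v(g)}$ be the largest power of two dividing $g$, and define the caps
$$\bar\rho_g=z\min\{1,\Lambda2^{-v(g)}\}.$$
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Given thresholds $\rho_g\in(0,\bar\rho_g]$, set
$$\nu_s(t)=\min_{s\le g\le t}\rho_g,\qquad S_s=\{t\in[s,n]:U_t<\nu_s(t)\},\qquad S_{n+1}=\emptyset .$$
Entropies are always evaluated for fixed sets of indices. The symbols $\mathbb E$ and $\mathbb P$ refer to the variables $U_t$.

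The sets are nested: $S_s\cap[g,n]\subseteq S_g$ whenever $s\le g$. Also, any $m$ consecutive integers include a multiple of a power of two larger than $m/2$, so
$$\nu_s(t)\le\frac{2z\Lambda}{t-s+1}. \tag{5}$$

We choose the thresholds backwards, starting from $g=n$. Once the later ones are fixed, $\mathbb P(I_g(S_g)\ge K)$ is a continuous nondecreasing function of $\rho_g$ that vanishes at $0$. We take the largest $\rho_g\le\bar\rho_g$ at which it is at most $1-\delta$. Then $\rho_g>0$, and
$$\mathbb P(I_g(S_g)\ge K)\le1-\delta,\quad\text{with equality if }\rho_g<\bar\rho_g. \tag{6}$$

### B. Information budget

For $1\le g\le t+1$, define
$$\eta_t(g)=\mathbb E\,H\big(Y_t\mid X_{<g},Y_{S_g^{>t}}\big).$$
Both parts of the conditioning grow with $g$, so $\eta_t$ is nonincreasing. Moreover, $\eta_t(1)\le1$ and $\eta_t(t+1)=0$. The numbers $m_t(g)=\eta_t(g)-\eta_t(g+1)$, for $1\le g\le t$, are therefore nonnegative and sum to at most 1.

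For $s\le r\le t$, we have $S_s^{>t}\subseteq S_{r+1}^{>t}$. Since conditioning reduces entropy,
$$\begin{aligned}\mathbb E\,I\big(X_s,\dots,X_r;Y_t\mid X_{<s},Y_{S_s^{>t}}\big)&=\eta_t(s)-\mathbb E\,H\big(Y_t\mid X_{\le r},Y_{S_s^{>t}}\big)\\&\le\eta_t(s)-\eta_t(r+1)=\sum_{g=s}^rm_t(g).\end{aligned}\tag{7}$$

The chain rule, applied from the last packet to the first, gives
$$I_g(S)=\sum_{t\in S,\ t\ge g}I\big(X_g;Y_t\mid X_{<g},Y_{S^{>t}}\big).$$
The event $t\in S_g$ has probability at most $\rho_g$ and is independent of $S_g^{>t}$. By (7) with $s=r=g$, we get $\mathbb E\,I_g(S_g)\le\rho_g\sum_{t\ge g}m_t(g)$. Dividing by $\rho_g$ and summing over $g$,
$$\sum_{g=1}^n\frac{\mathbb E\,I_g(S_g)}{\rho_g}\le n. \tag{8}$$

If $\rho_g<\bar\rho_g$, then $\mathbb E\,I_g(S_g)\ge(1-\delta)K$ by (6). If $\rho_g=\bar\rho_g<z$, then $\Lambda<2^{v(g)}\le n$. There are at most $L$ such values of $v(g)$, and the terms $1/\bar\rho_g$ with a given value add up to $(n+1)/(2z\Lambda)$. Therefore
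$$\sum_{g:\,\rho_g<z}\frac1{\rho_g}\le\frac n{(1-\delta)K}+\frac{(n+1)L}{2z\Lambda}=(1+o(1))\frac nK. \tag{9}$$

### C. Probability of a blind set

This is the step that needs $K\ge2$. Let $D_s$ be the number of indices $g\ge s$ with $I_g(S_s)\ge K$. In the chain rule for such a $g$, the first packet at or after $g$ contributes at most 1, so the later packets contribute at least $K-1$.

Let $t^-$ be the largest element of $S_s$ below $t$. The later packets are exactly those with $t^-\ge g$. Summing over $g$ and applying the chain rule to the $X_g$, we obtain
$$(K-1)D_s\le\sum_{t\in S_s}I\big(X_s,\dots,X_{t^-};Y_t\mid X_{<s},Y_{S_s^{>t}}\big),$$
where a term is zero if $t^-$ does not exist.

For fixed $t$, the index $t^-$, the event $t\in S_s$ and the set $S_s^{>t}$ are independent. A union bound gives $\mathbb P(t^-\ge g)\le(t-g)\nu_s(g)$. By (7),
$$(K-1)\sum_s\mathbb E D_s\le\sum_t\sum_{g<t}m_t(g)\sum_{s\le g}\nu_s(t)\min\{1,(t-g)\nu_s(g)\}.$$
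Put $q=t-g$ and $i=g-s+1$. By (5), the innermost sum is at most
$$\sum_{1\le i\le2\Lambda q}\frac{2\Lambda}{i+q}+\sum_{i>2\Lambda q}\frac{4\Lambda^2q}{i^2}\le2\Lambda\ln(1+2\Lambda)+2\Lambda .$$
Since $\sum_gm_t(g)\le1$, it follows that
$$\frac1n\sum_s\mathbb E D_s=O\big(L^{3/2}\log(KL)\big)=O\big(KL^{3/2}\log L\big).$$

Let $\mathcal E_s$ be the event that $S_s$ is $s$-blind, and let $\kappa_s=-\ln\mathbb P(\mathcal E_s)$. Harris's inequality [16] states that, under a product measure, an intersection of decreasing events has probability at least the product of their probabilities. The events $\{I_g(S_s)<K\}$ are decreasing in $S_s$. By nestedness and (6), each has probability at least $\delta$. As $-\ln(1-p)\le p/\delta$ for $0\le p\le1-\delta$, we get $\kappa_s\le\mathbb E D_s/\delta$. Hence
$$\frac1n\sum_s\kappa_s=O\big(KL^{3/2}\log^2L\big). \tag{10}$$

### D. Size and number of the blind sets

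We prove (a) and (b) together, with $\alpha=0$ for (a) and $\alpha=1$ for (b). Set $\omega_s(t)=1$ if $\alpha=0$, and $\omega_s(t)=\min\{L,\log(z/\nu_s(t))\}$ if $\alpha=1$. Then $0\le\omega_s(t)\le L^\alpha$. Let
$$G_s=\sum_{t\in S_s}\omega_s(t).$$

To bound $\sum_s\mathbb E G_s$, we split the indices recursively at the smallest threshold, as in a Cartesian tree [17]. Start from the open interval $(0,n+1)$. If an interval $(l,r)$ has width $w=r-l>4\Lambda$, choose $g\in(l,r)$ that minimizes $\rho_g$. Then continue with $(l,g)$ and $(g,r)$, whose widths we call $w_1$ and $w_2$.

At such a split, (5) gives $\rho_g\le4z\Lambda/w<z$. Write $\ell(w)=\max\{0,\log(w/(4\Lambda))\}$, which is at most $L$. The $w_1w_2$ pairs $(s,t)$ with $l<s\le g\le t<r$ all have $\nu_s(t)=\rho_g$ and $\omega_s(t)\ge\ell(w)^\alpha$. Different splits use different indices $g$ and disjoint sets of pairs. By the Cauchy–Schwarz inequality and (9),
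$$\sum_s\mathbb E G_s\ge\sum_{\rm splits}\rho_gw_1w_2\,\ell(w)^\alpha\ge(1-o(1))\frac Kn\Big(\sum_{\rm splits}\sqrt{w_1w_2\,\ell(w)^\alpha}\Big)^2. \tag{11}$$

Now let $\Psi(w)=w\,\ell(w)^{1+\alpha/2}$. The binary entropy of $p$, in bits, is at most $2\sqrt{p(1-p)}$ (see [18]). Together with convexity and $\ell(w)-\ell(w_i)\le\log(w/w_i)$, this gives
$$\begin{aligned}\Psi(w)-\Psi(w_1)-\Psi(w_2)&\le\Big(1+\frac\alpha2\Big)\ell(w)^{\alpha/2}\Big(w_1\log\frac w{w_1}+w_2\log\frac w{w_2}\Big)\\&\le(2+\alpha)\sqrt{w_1w_2\,\ell(w)^\alpha}.\end{aligned}$$
Unsplit intervals have $\Psi=0$, so the left sides add up to $\Psi(n+1)$. Since $\ell(n+1)=L-O(\log L)$, (11) becomes
$$\frac1n\sum_s\mathbb E G_s\ge(1-o(1))\frac{KL^{2+\alpha}}{(2+\alpha)^2}. \tag{12}$$

It remains to condition on blindness. Take $\lambda=\delta/L^\alpha$. Independence and the bound $e^{-y}-1\le-(1-\delta)y$ for $0\le y\le\delta$ give $\mathbb E\,e^{-\lambda G_s}\le e^{-\lambda(1-\delta)\mathbb E G_s}$. Jensen's inequality gives $e^{-\lambda\mathbb E[G_s\mid\mathcal E_s]}\le e^{\kappa_s}\mathbb E\,e^{-\lambda G_s}$. Combining them,
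$$\mathbb E[G_s\mid\mathcal E_s]\ge(1-\delta)\,\mathbb E G_s-L^\alpha\kappa_s/\delta. \tag{13}$$
By (10), the average of the last term over $s$ is $o(KL^{2+\alpha})$. For $\alpha=0$ we have $G_s=|S_s|$, so (12) and (13) prove (a).

For $\alpha=1$, every set $S\subseteq[s,n]$ satisfies
$$\mathbb P(S_s=S)\le\prod_{t\in S}\nu_s(t)\le z^{|S|}\,2^{-\sum_{t\in S}\omega_s(t)}.$$
Hence
$$\sum_{S\ s\text{-blind}}z^{|S|}\ge\mathbb E\big[2^{G_s};\mathcal E_s\big]\ge e^{-\kappa_s}\,2^{\mathbb E[G_s\mid\mathcal E_s]} .$$
Taking logarithms and averaging over $s$ proves (b), by (10), (12) and (13). This completes the proof of Proposition 1. ∎

Theorem 2 follows from (a). Let $X_g$ be the frame of slot $g$, with frames independent and uniform. If $Y_S$ determines $X_g$, then $I_g(S)=K$. Frames after slot $n$ are independent of $Y_S$. An $s$-blind set therefore determines no frame of the window $[s,s+n)$, and $R(n,K)$ exceeds its size.

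### E. From blind sets to the queues

We return to $L=\log(x/K)$ and put $y=x+1$. Given a sequence of i.i.d. service times of path $j$, let $M_j$ be the number of consecutive services that finish within time $y$. Let $\xi$ be the amount by which the next one overshoots $y$.

By (1), $\varepsilon_je^{\theta_jv}\,\mathbb P(V_j\in dv)$ is a probability law, and it has a finite second moment. We write $\tilde{\mathbb E}$ for expectation when the service times have this law. Fix $\gamma>0$ so small that $\gamma\,\tilde{\mathbb E}V_j\le\frac12$ for all $j$ and $\varepsilon_1^\gamma\ge e^{-\theta_1/2}$. Set $n=\lfloor\gamma x\rfloor$.

The event $\{M_j=i\}$ depends only on the first $i+1$ service times, so a change of measure gives
$$\mathbb E\big[\varepsilon_j^{M_j+1};M_j\ge n\big]=e^{-\theta_jy}\,\tilde{\mathbb E}\big[e^{-\theta_j\xi};M_j\ge n\big].$$
Under the new law, $M_j\ge n$ has probability at least $\frac12$ by Markov's inequality. Lorden's inequality [19] states that $\tilde{\mathbb E}\xi\le\tilde{\mathbb E}V_j^2/\tilde{\mathbb E}V_j$, so $\xi$ exceeds four times this ratio with probability at most $\frac14$. Thus
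$$\mathbb E\big[\varepsilon_j^{M_j};M_j\ge n\big]\ge ce^{-\theta_jx}. \tag{14}$$

For a fixed time $a$, compute $M_j$ from the service times of the packets sent on path $j$ after $a$, adding independent copies if the packets run out. At most the first $M_j$ of them are served by time $a+y$. By (14), with probability at least $ce^{-\theta_jx}$ none of them is received by that time. We then call the path *silent after $a$*.

Fix a deterministic feedback-free scheme and a time $a_0\ge0$. We say that an *outage at $a$* occurs if no frame generated after $a$ is decodable at time $a+y$. It implies $\Delta(t)>x$ for all $t\in(a+x,a+x+1]$. There are two cases.

In the first case, fewer than $n$ packets are sent on path 1 during $(a_0,a_0+y]$. They are all erased with probability at least $\varepsilon_1^n\ge e^{-\theta_1x/2}$. Requiring the other paths to be silent gives
$$\mathbb P(\text{outage at }a_0)\ge ce^{-Cx}e^{\theta_1x/2}. \tag{15}$$

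In the second case, let $Y_1,\dots,Y_n$ be the first $n$ of these packets, sent at times $a_1\le\dots\le a_n$. Give the frames independent uniform contents. Let $X_0$ collect the frames generated up to $a_0$, and let $X_g$ collect those generated in $(a_{g-1},a_g]$.

We call $S\subseteq[s,n]$ *$s$-failing* if $(X_{<s},Y_S)$ determines no frame generated after $a_{s-1}$. Every $s$-blind set is $s$-failing, because determining a frame in $X_g$ forces $I_g(S)\ge K$, and frames generated after $a_n$ are independent of $(X_{<s},Y_S)$.

Compute $M_1$ from the service times of packets $s,s+1,\dots$ of path 1. For an $s$-failing set $S$, consider the event on which:

- $M_1\ge n$;
- among packets $s,\dots,s+M_1-1$, exactly those in $S$ escape erasure;
- all other paths are silent after $a_{s-1}$.

On this event, everything received by time $a_{s-1}+y$ is a function of $(X_{<s},Y_S)$, so an outage occurs. The events are disjoint for different sets $S$. With $z=\min\{1,(1-\varepsilon_1)/\varepsilon_1\}$, (14) gives
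$$\mathbb P(\text{outage at }a_{s-1})\ge ce^{-Cx}Z_s,\qquad Z_s=\sum_{S\ s\text{-failing}}z^{|S|}. \tag{16}$$

We apply Proposition 1(b), noting that $\log(n/K)=L+O(1)$ and $KL^3=o(x)$. In either case, $[a_0+x,a_0+2x+2]$ contains an interval of length 1 on which
$$\mathbb P(\Delta(t)>x)\ge e^{-Cx}\,2^{(1/9-o(1))KL^3}. \tag{17}$$
Since $a_0$ is arbitrary, averaging over time costs a factor of at most $x+2=2^{O(KL)}$. The bound is uniform over schemes, so it extends to randomized ones by conditioning. Together with (4), this proves Theorem 1. ∎

## VI. Comparison of the schemes

We now prove Theorem 3, and then interpret the results for the peak age and for large frames.

### A. Single-frame transmission

For the upper bound, generate a frame every $\tau=\sqrt{KxL}$ time units and send packets according to (3). Each packet carries a new Reed–Solomon symbol, over $\mathbb F_{2^b}$, of the latest frame. Apply Lemma 2 from the first generation time $u\ge t-x$, with at most $x/\tau+1$ intervals of length $\tau$, $r_l=K$ and $z_l=K/\tau$. This gives
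$$\Gamma^{\rm sf}=O\big(\tau+(x/\tau)KL+\log x\big)=O\big(\sqrt{KxL}\big).$$

For the lower bound, we use (15) and (16) again. Since $\log x=o(\sqrt{KxL})$ and $\sqrt{KxL}=o(x)$, it suffices to show that $\max_s\log Z_s=\Omega(\sqrt{KnL})$. Group the $n$ packets into classes according to their frame. Put $q=\lceil\sqrt{nL/K}\rceil$, and call a class *large* if it has more than $(K-1)q$ packets.

Suppose first that large classes hold at least $n/2$ packets. Call a packet $t\ge s$ *stale for $s$* if its class has a member before $s$. It is then a function of $X_{<s}$, so every set of stale packets is $s$-failing. The $i$-th member of a class is stale for at least $i-1$ values of $s$. By averaging, some $s$ has at least $(K-1)q/4$ stale packets, and
$$\log Z_s\ge\tfrac14(K-1)q\log(1+z)=\Omega\big(\sqrt{KnL}\big).$$

Otherwise, the remaining classes hold at least $n/2$ packets. Divide each of them into at most $K-1$ groups of size at most $q$. A set that takes at most one packet from each group has fewer than $K$ packets of any frame, so it is 1-failing. By concavity, a group of size $m$ contributes a factor $1+zm\ge(1+zq)^{m/q}$. Hence
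$$\log Z_1\ge\frac n{2q}\log(1+zq)=\Omega\big(\sqrt{KnL}\big).$$

### B. Transmission with feedback

For $t>x$, the event $\Delta(t)\le x$ requires the reception of at least $K$ packets sent at or after $t-x$. Given the history before $t-x$, the service times and erasures of these packets are still i.i.d. on each path and independent across paths. We repeat the argument for (16), using all subsets of size less than $K$ of the first $n$ packets of path 1. Choosing at most one packet from each of $K-1$ disjoint groups gives
$$\mathbb P(\Delta(t)>x)\ge ce^{-Cx}\big(1+z\lfloor n/(K-1)\rfloor\big)^{K-1}.$$
This holds for every $t>x$, so $\Gamma^{\rm fb}=\Omega(KL)$.

For the upper bound, let each path work on its own without idling. It generates a frame, repeats each of its $K$ packets until that packet is received, and then generates the next frame. If $\Delta(t)>x$, every path has had fewer than $2K$ receptions in $(t-x,t]$.

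Fix a path and omit its index. The time from $t-x$ to the $2K$-th reception is at most $\xi+T_1+\dots+T_{2K}$. Here $\xi$ is the residual service time, each $T_i$ is the time from a service start to the next reception, and all terms are independent. The expected number of service starts in a unit interval is bounded, so $\mathbb E\,e^{\theta\xi}\le c\sum_{i\ge0}e^{-\theta i}\,\mathbb E\,e^{\theta V}$ is bounded as well.

Let $\lambda=\theta-K/x$ and $\varphi=\mathbb E\,e^{\lambda V}$. By (1), $1-\varepsilon\varphi\ge\varepsilon\,\mathbb E[V]\,K/x$, so
$$\mathbb E\,e^{\lambda T_i}=\frac{(1-\varepsilon)\varphi}{1-\varepsilon\varphi}\le\frac{cx}K .$$
By the Chernoff bound, the path has fewer than $2K$ receptions with probability at most $ce^{-\theta x+K}(cx/K)^{2K}$. Multiplying over the independent paths gives $\Gamma^{\rm fb}=O(KL)$, which completes the proof of Theorem 3. ∎

### C. Peak Age of Information and frame size

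Theorem 1 also governs the highest age reached during a session. Consider a session $[t_0,t_0+T]$ with $t_0\ge x$ and $x+2\le T\le x^{O(1)}$. Under the conditions of Theorem 1, the infimum over feedback-free schemes satisfies
$$\inf\ \mathbb P\Big(\sup_{t_0\le t\le t_0+T}\Delta(t)>x\Big)=e^{-Cx}\,2^{(1/9+o(1))KL^3}.$$
The lower bound is (17). For the upper bound, a peak above $x$ forces $\Delta(t_0+i)>x-1$ for some integer $0\le i\le T$. We then apply (4) with threshold $x-1$ and a union bound.

For large frames, take $K=\lfloor rx\rfloor$ and let $x\to\infty$ with $r$ fixed. By the uniformity in Theorems 1 and 3, the upper and lower limits of $-x^{-1}\ln\inf p(x)$ behave, as $r\to0$, like
$$C-\Theta\Big(\sqrt{r\log\tfrac1r}\Big),\qquad C-\Big(\frac{\ln2}9+o(1)\Big)r\log^3\tfrac1r,\qquad C-\Theta\Big(r\log\tfrac1r\Big)$$
for single-frame, feedback-free and feedback schemes, respectively. At every sufficiently small $r$, mixing frames within packets thus gives a strictly larger exponent than any single-frame scheme, and feedback gives a strictly larger one still.

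Finally, the condition $K\ge2$ is necessary. For $K=1$, each packet can carry a newly generated frame. Lemma 2 with the single interval $[t-x,t)$, $r_1=1$ and $z_1=1/x$ then gives $\Gamma=O(\log x)$. The cubic penalty appears as soon as a frame needs a second packet.

## VII. Conclusions and future work

We determined the optimal age tail without feedback to second order, including the constant, for multi-packet frames over independent light-tailed FCFS paths with erasures. Periodic packets carrying Reed–Solomon symbols of frames from many time scales attain it, and no form of coding across frames improves the constant. The same argument gives the asymptotic number of packets that guarantees a fresh frame under arbitrary losses.

The results are asymptotic and their error terms decay slowly, so they do not establish a gain at moderate targets such as the 99th percentile used in [1]. Finite-length design is one direction for further work. Others are the exact exponent at each fixed rate $r$, correlated losses, and codes that also deliver reduced-quality versions of a frame.

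## References

[1] F. Chiariotti, B. Soret, and P. Popovski, "Latency and information freshness in multipath communications for virtual reality," arXiv preprint, June 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[4] D. Leong and T. Ho, "Erasure coding for real-time streaming," arXiv:1207.3582.

[5] G. Cohen, B. Haeupler, and L. J. Schulman, "Explicit binary tree codes with polylogarithmic size alphabet," in *Proc. ACM STOC*, 2018.

[6] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[7] W. A. Burkhard, M. L. Fredman, and D. J. Kleitman, "Inherent complexity trade-offs for range query problems," *Theoret. Comput. Sci.*, vol. 16, 1981.

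[8] P. Arkhipov and N. P. Kalinin, "Improved error bounds for pure differentially private continual counting via matrix factorization," arXiv:2607.08963.

[9] F. Chiariotti, B. Soret, and P. Popovski, "On the role of preemption for timing metrics in coded multipath communication," arXiv:2302.07562.

[10] M. Fidler, J. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" arXiv:2303.14035.

[11] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

[12] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," arXiv:1704.04155.

[13] E. Najm, E. Telatar, and R. Nasser, "Optimal age over erasure channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[14] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231.

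[15] S. Banerjee and S. Ulukus, "Information freshness with multi-channel rateless codes," arXiv:2612.47076.

[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[17] J. Vuillemin, "A unifying look at data structures," *Commun. ACM*, vol. 23, no. 4, 1980.

[18] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, vol. 2, no. 2, 2001.

[19] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, no. 2, 1970.
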